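# Data Augmentation and the Growth of the Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite symmetry group, an infinitely wide network trained with data augmentation has the same mean prediction as a group convolutional network at all training times. Translations, dilations and Lorentz boosts generate infinite groups, of which augmentation can only cover a growing part $F$. We determine when the equivalence survives. For a finitely generated group, it holds for all well-posed data and all exhaustions of the group if and only if the group has subexponential growth. On every group of exponential growth, for every depth and all filter supports, there is a finite training set on which more augmentation makes the prediction at a fixed input diverge like $|F|^{1/2-\varepsilon}$. The exponent $1/2$ is optimal. If the error is averaged over poses, the dividing line is amenability instead. Among continuous groups, we prove convergence for Euclidean motions and divergence for the Lorentz group, already for a fully connected network trained on two samples.

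## 1 Introduction

Group convolutional neural networks (GCNNs) [2] build a symmetry into the architecture. Equivariant networks of this and related kinds exist for motions of the plane [2], changes of scale [3] and Lorentz transformations [4]. The alternative is to train an unconstrained network on transformed copies of the data, and it is debated whether this is enough [5].

Misof, Kessel and Gerken [1] approached this question with the *neural tangent kernel (NTK)*. They computed the NTK of GCNNs and showed that, at infinite width, a fully augmented network and a GCNN have the same mean prediction for every input and training time. The proof of this equivalence assumes a finite group. However, all the symmetries above are non-compact, including the roto-translations that are the main example of [1]. For such groups, full augmentation does not exist. One augments with a bounded set $F$ of transformations and expects to approach the equivariant network as $F$ grows.

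We show that this expectation is correct for some groups and wrong for others, and we find the exact boundary among finitely generated groups. The mechanism is as follows. Samples near the edge of $F$ lack some of their neighbors and are fitted differently from the rest. Their influence on a test input decays exponentially with distance, in the $\ell^2$ sense. But the prediction adds up this influence over the whole edge. If the edge is exponentially large, the sum can diverge. We prove that it does so for suitable data on every group of exponential growth.

The contributions of this paper are the following.

- We prove that augmented training converges to GCNN training, uniformly in time and for all well-posed data and exhaustions, exactly when the group has subexponential growth (Theorem 1). The convergence is then exponentially fast in the augmentation radius (Theorem 2).
- On every group of exponential growth, we construct data on which the augmented prediction diverges with the largest possible exponent (Theorem 3).
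- We show that the worst-case error averaged over poses has the order of the isoperimetric ratio of $F$. It can be made small exactly on amenable groups (Theorem 5).
- We extend the convergence to continuous Euclidean motions (Corollary 6). We prove that augmenting a multilayer perceptron (MLP) with all Lorentz transformations up to a growing rapidity can make it diverge (Theorem 7).

## 2 Related Work

**Augmentation and equivariance in wide networks.** Infinitely wide networks in NTK parametrization follow a kernel dynamics [6, 7], and the kernels of convolutional and locally connected networks were studied in [8, 9]. Li et al. [10] proved that kernel regression on data augmented by a finite group equals regression with the group-averaged kernel. They used circular padding to exclude boundary effects. Ensembles trained with augmentation are equivariant for finite and compact groups [11, 12], and Maass and Fontbona [13] compare augmentation with equivariant models in the mean-field limit for compact groups. The closest work to ours is [1], whose kernel recursions we use.

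**Partial augmentation.** A small random sample of transformations can approximate the average over a group [14, 15]. This presupposes an invariant probability measure, which non-compact groups lack. Replacing that measure by Følner sets is a classical idea, going back to the Hunt–Stein theorem; see [16]. Theorem 5 applies it to training dynamics.

**Convolution operators on groups.** Our convergence proof combines the polynomial approximation method of Demko, Moss and Smith [17] with Hulanicki's use of growth to pass from $\ell^2$ to $\ell^1$ [18]. The divergence is related to the fact that a self-adjoint convolution operator can have non-real spectrum on $\ell^1$. This was found by Naimark for $\mathrm{SL}(2,\mathbb C)$ and has been studied in [19–22], where Palma [20] uses capacity and Omland [22] characterizes the discrete groups on which it occurs. These results concern operators on the whole group. Augmentation requires truncated operators, a constant right-hand side and a kernel that comes from a network. To handle these, we use Mahler's measure [23] and Krein's method of varying the truncation interval [24].

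## 3 Background

This section fixes the groups, networks and training dynamics.

**Groups and signals.** Let $G$ be a group with a finite symmetric generating set. We write $B_R$ and $S_R$ for the ball and sphere of radius $R$ in the word metric, and $\omega=\lim_R|B_R|^{1/R}$. The growth is *subexponential* if $\omega=1$ and *exponential* otherwise. The first class contains $\mathbb Z^d$ and $C_4\ltimes\mathbb Z^2$. The second contains the lattices of the Lorentz group and the scale-translation group generated by $u\mapsto2u$ and $u\mapsto u+1$.

An *exhaustion* is an increasing sequence of finite sets with union $G$. A *signal* is a finitely supported map $x:G\to\mathbb R^{n_{\rm in}}$, and $(gx)(h)=x(g^{-1}h)$. The number $n_{\rm in}$ of channels is part of the data.

**Networks and kernels.** Throughout, the nonlinearity $\sigma$ is Lipschitz, $\sigma(0)=0$, and $\mathbb E\,\sigma'(U)\neq0$ for every centered Gaussian $U$ of positive variance. This covers ReLU, erf, tanh and GELU. An *architecture* consists of $\sigma$ and finite non-empty filter supports $\Lambda_1,\dots,\Lambda_L\subset G$. At width $n$, the layers are

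$$
\mathcal N^{1}(g)=\frac1{\sqrt{|\Lambda_1|}}\sum_{s\in\Lambda_1}W^1_{g,s}\,x(gs),\qquad
\mathcal N^{\ell}(g)=\frac1{\sqrt{n|\Lambda_\ell|}}\sum_{s\in\Lambda_\ell}W^\ell_{g,s}\,\sigma\big(\mathcal N^{\ell-1}(gs)\big),
$$

with standard Gaussian weights. The last layer has one channel, and the output is the finite sum $\sum_g\mathcal N^L(g)$. In the *GCNN*, the weights do not depend on $g$. In the *untied network*, they are independent for different $g$.

The recursions of [1, Sec. 4.1], evaluated at the identity, start from

$$
K^1(x,x')=\vartheta^1(x,x')=\frac1{|\Lambda_1|}\sum_{s\in\Lambda_1}\langle x(s),x'(s)\rangle .
$$

For a centered Gaussian process $U$ with covariance $K^\ell$, let $V^\ell(x,x')=\mathbb E\,\sigma(U_x)\sigma(U_{x'})$ and $\dot V^\ell(x,x')=\mathbb E\,\sigma'(U_x)\sigma'(U_{x'})$. Then

$$
\begin{aligned}
K^{\ell+1}(x,x')&=\frac1{|\Lambda_{\ell+1}|}\sum_{s\in\Lambda_{\ell+1}}V^\ell(s^{-1}x,s^{-1}x'),\\
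\vartheta^{\ell+1}(x,x')&=K^{\ell+1}(x,x')+\frac1{|\Lambda_{\ell+1}|}\sum_{s\in\Lambda_{\ell+1}}(\dot V^\ell\vartheta^\ell)(s^{-1}x,s^{-1}x').
\end{aligned}\tag{1}
$$

With $\vartheta=\vartheta^L$, the NTKs of the untied network and the GCNN are

$$
\Theta(x,x')=\sum_g\vartheta(g^{-1}x,g^{-1}x'),\qquad
\Theta^{\rm GC}(x,x')=\sum_{g,g'}\vartheta(g^{-1}x,g'^{-1}x')=\sum_h\Theta(x,hx').\tag{2}
$$

All sums have finitely many non-zero terms, and both kernels are positive semidefinite (Lemma 8). For $G=\mathbb Z^2$, $\Theta$ is also the NTK of a convolutional network with a dense readout [8].

The NTK $\Theta^{\rm FC}$ of an MLP without biases obeys (1) without shifts and averages, starting from the inner product of the whole signals. If $\sigma$ is odd, it vanishes on orthogonal inputs.

**Training.** Fix a finite training set $(x_i,y_i)$ and a ridge parameter $\lambda\ge0$. The untied network is trained by gradient flow on

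$$
\frac12\sum_{g\in F}\sum_i\big(\mathcal N(gx_i)-y_i\big)^2+\frac\lambda2\|\theta-\theta_0\|^2,
$$

and the GCNN is trained on the same loss with $F=\{e\}$. Averaging over $F$ instead of summing would rescale time and $\lambda$. Define

$$
\tau(h)_{ij}=\Theta(x_i,hx_j),\qquad k_x(h)_i=\Theta(x,hx_i),\qquad (T\alpha)(g)=\sum_h\tau(h)\alpha(gh).
$$

Let $M_F$ be the compression of $T+\lambda$ to vector-valued functions supported in $F$. Put $\hat M=\lambda+\sum_h\tau(h)$ and $\hat k_x=\sum_hk_x(h)$. The infinite-width mean predictions [6, 7], which are our object of study, are

$$
\mu^F_t(x)=\big\langle k_x,\varphi_t(M_F)\,y1_F\big\rangle,\qquad
\mu^{\rm GC}_t(x)=\hat k_x\cdot\varphi_t(\hat M)\,y,\tag{3}
$$

where $\varphi_t(z)=(1-e^{-tz})/z$ and $\varphi_\infty(z)=1/z$.

The training set is *well-posed* if $T+\lambda\ge\gamma$ on $\ell^2$ and $\hat M\ge\gamma$ for some $\gamma>0$. This is automatic for $\lambda>0$. For $\lambda=0$, it is the usual invertibility of the Gram matrix, required uniformly in $F$.

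## 4 Data augmentation over discrete groups

This section compares the two predictions in (3). The architecture and $\lambda\geq0$ are arbitrary and fixed.

### 4.1 The growth dichotomy

Our main result characterizes the groups for which augmentation recovers the GCNN.

**Theorem 1 (Growth dichotomy).** *For a finitely generated group $G$, the following are equivalent.*

1. *$G$ has subexponential growth.*
2. *For every well-posed training set, every signal $x$ and every exhaustion $(F_k)$,*
$$\sup_{t\in[0,\infty]}\big|\mu_t^{F_k}(x)-\mu_t^{\rm GC}(x)\big|\longrightarrow0 .$$
3. *For every well-posed training set, every signal $x$ and every exhaustion $(F_k)$, the sequence $\mu^{F_k}_\infty(x)$ is bounded.*

*Proof.* Theorem 2 below gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 3 gives $3\Rightarrow1$. ∎

### 4.2 Convergence for subexponential growth

**Theorem 2 (Convergence).** *For a well-posed training set and a signal $x$, there are $C,c>0$ such that every finite $F\supset B_R$ satisfies*

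$$
\big|\mu^F_t(x)-\mu^{\rm GC}_t(x)\big|\le Ce^{-cR}\tag{4}
$$

*(a) for all $t\in[0,\infty]$, if $G$ has subexponential growth;*

*(b) for all $t\le cR$, for any $G$.*

*Proof.* See Appendix B.

Nothing is assumed about the shape of $F$ outside $B_R$. For a finite group, taking $F=G$ and $R\to\infty$ gives an exact equality, as in [1, 10].

### 4.3 Divergence for exponential growth

**Theorem 3 (Divergence).** *Let $G$ have exponential growth and let $0<\varepsilon<1/2$. There are an integer $r$, a well-posed training set with labels $\pm1$, a signal $x_*$ and sets $B_{kr-1}\subset F_k\subset B_{kr}$ such that*

$$
\big|\mu^{F_k}_\infty(x_*)\big|\ge|F_k|^{1/2-\varepsilon}\qquad\text{for infinitely many }k .
$$

*Proof.* See Appendix C.

The sets $F_k$ arise by adding transformations in order of word length, with a suitable rule for ties. Each training signal has just two non-zero sites, and the overlaps between the signals are chosen at random.

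The difficulty is that $G$ has no assumed structure beyond its growth. Many paths can lead from the test input to the same point on the edge of $F_k$, and their contributions could cancel. We show that their sum is an integer polynomial in the random parameters, which cannot typically be small.

Theorem 3 is sharp in two ways. Cauchy–Schwarz in (3) gives

$$
|\mu_t^F(x)|\le C|F|^{1/2},\qquad |\mu^F_t(x)-\mu^F_\infty(x)|\le C|F|^{1/2}e^{-\gamma t}.
$$

By the first bound, the exponent $1/2$ is optimal. By the second, the divergence is already present at times of order $\log|F_k|=O(kr)$. The time horizon in Theorem 2(b) is therefore optimal up to the constant.

*Remark 4.* Theorems 1–3 also hold for the MLP kernel $\Theta=\Theta^{\rm FC}$ with odd $\sigma$, if $\Theta^{\rm GC}$ is defined by the last sum in (2). Up to normalization, this is the formula found in [1, Sec. 5.2] for a GCNN with global filters. The changes to the proof are given in Appendix C.4.

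### 4.4 Averaging over poses

A weaker requirement is that the two networks agree on most poses in $F$. Let $\partial F$ be the set of $g\in F$ such that $gs\notin F$ for some generator $s$.

**Theorem 5 (Pose-averaged error).** *For a well-posed training set and a signal $x$, there is $C$ such that, for all finite non-empty $F$,*

$$
\frac1{|F|}\sum_{g\in F}\ \sup_{t\in[0,\infty]}\big|\mu_t^F(gx)-\mu_t^{\rm GC}(x)\big|^2\le C\,\frac{|\partial F|}{|F|}.
$$

*Conversely, there are a well-posed training set, finitely many signals $x$ and $c>0$ such that the left sides sum to at least $c\,|\partial F|/|F|$ for all $F$.*

*Proof.* See Appendix B.

By Følner's criterion, the averaged error can be made arbitrarily small for all data exactly when $G$ is amenable. In the worst case, reaching error $\delta$ takes of order $\delta^{-d}$ transformations on $\mathbb Z^d$. On groups of exponential growth it takes at least $e^{c/\delta}$, by the isoperimetric inequality of [25].

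Since $\mu^F_t(gx)=\mu_t^{g^{-1}F}(x)$, a randomly recentered Følner set gives a small error at a fixed input. On the scale-translation group, which is amenable, the data of Theorem 3 thus give convergence along one exhaustion and divergence along another.

## 5 Data augmentation over continuous groups

We now consider MLPs acting on square-integrable signals on a homogeneous space. The predictions are given by (3) with $\Theta=\Theta^{\rm FC}$ and with Haar integrals in place of sums over $G$.

### 5.1 Euclidean motions

Let $G=K\ltimes\mathbb R^d$ for a closed subgroup $K\subset\mathrm O(d)$. This includes $C_n\ltimes\mathbb R^2$ and $\mathrm{SE}(3)$. Let $B_R$ be the set of motions that move the origin by at most $R$.

**Corollary 6 (Euclidean motions).** *Let $\sigma$ be odd and $\lambda>0$, and let all signals be compactly supported in $\mathbb R^d$. Then (4) holds for all $t\in[0,\infty]$ and all measurable $F\supset B_R$ of finite volume.*

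*Proof.* See Appendix B.

### 5.2 Lorentz transformations

Let $G=\mathrm{SO}^+(1,3)$ act on the mass shell of a massive particle. This is hyperbolic space $\mathbb H^3$, and we denote the rest momentum by $o$. We normalize Haar measure so that it projects to hyperbolic volume. The natural augmentation set is

$$F_R=\{g:d(o,go)\le R\},$$

which consists of all rotations combined with all boosts of rapidity at most $R$. Let $x_\rho$ be the indicator of the ball of radius $\rho$ about $o$, scaled to unit $L^2$ norm.

**Theorem 7 (Lorentz transformations).** *Fix an MLP of any depth, $\lambda>0$ and $0<\varepsilon<1/2$. For all sufficiently large $\rho$, the training set $\{(x_\rho,1),(-x_\rho,-1)\}$ satisfies*

$$
\limsup_{R\to\infty}\frac{\big|\mu^{F_R}_\infty(x_\rho)\big|}{\operatorname{vol}(F_R)^{1/2-\varepsilon}}=\infty .
$$

*Proof.* See Appendix D.

Here $\sigma$ need not be odd, so ReLU networks are included. The data are explicit and the augmentation sets are not adapted to them. The prediction diverges at a training sample whose label is $1$.

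## 6 Conclusion

At infinite width, the geometry of the symmetry group decides whether data augmentation can stand in for group convolutions. For finitely generated groups, it always can exactly when the growth is subexponential, and it can on average over poses exactly when the group is amenable. Euclidean motions and Lorentz transformations fall on opposite sides.

All results concern mean predictions in the kernel regime. We have not classified continuous groups. We also leave open whether a non-amenable group can have one specially designed exhaustion that works at every fixed input for all data.

## Appendix A. Basic properties of the kernels

This appendix collects the properties of the architecture that the proofs use. Let $\Omega=\Lambda_L\cdots\Lambda_1$ be the receptive field. We write $K\succeq K'$ if $K-K'$ is a positive semidefinite kernel.

**Lemma 8.** *The value $\vartheta(x,x')$ depends only on $\langle x(h),x'(h)\rangle$, $|x(h)|$ and $|x'(h)|$ for $h\in\Omega$. It is zero if $x$ vanishes on $\Omega$. Moreover, there are $s_*\in\Omega$ and a function $\nu$, non-zero whenever $x(s_*)\ne0$, such that*

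$$
\vartheta(x,x')\succeq\nu(x)\nu(x')\langle x(s_*),x'(s_*)\rangle .\tag{5}
$$

*Proof.* The first two claims follow by induction from (1) and $\sigma(0)=0$. All kernels in (1) are positive semidefinite by the Schur product theorem, so $\vartheta\succeq K^L$.

Put $m(x)=\mathbb E\,\sigma'(U_x)$. By Gaussian integration by parts, $\sigma(U_x)-m(x)U_x$ is orthogonal to every $U_{x'}$. Hence $V^\ell\succeq m(x)m(x')K^\ell$, and $m(x)\neq0$ if $K^\ell(x,x)>0$.

Now keep a single term $s_\ell\in\Lambda_\ell$ in each average. Induction gives (5) for $K^\ell$ at the site $s_\ell\cdots s_1$. If $x$ is non-zero at that site, this bound gives $K^\ell(x,x)>0$, so the next factor $m(x)$ is non-zero. ∎

**Lemma 9.** *Suppose that each $x_i$ has a private channel, in which $x_i$ is non-zero exactly at $e$ and all other training signals vanish. Then the training set is well-posed for every $\lambda\ge0$.*

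*Proof.* By (2) and (5), for finitely supported $\alpha$ and any vector $a$,

$$
\langle\alpha,T\alpha\rangle\ge\sum_g\Big|\sum_{h,i}\alpha_i(h)\,\nu(g^{-1}hx_i)\,x_i(h^{-1}gs_*)\Big|^2,\qquad
a\cdot\hat Ma\ge\Big|\sum_{g,i}a_i\,\nu(g^{-1}x_i)\,x_i(gs_*)\Big|^2 .
$$

In the private channel of $x_i$, the two vectors have components $c_i\alpha_i(gs_*)$ and $c_ia_i$. Here $c_i\ne0$ is $\nu(s_*x_i)$ times the private component of $x_i(e)$. Take $\gamma=\min_ic_i^2$. ∎

Call a signal *sparse* if its non-zero values are unit vectors and no window $g\Omega$ contains two sites of its support. Call $\psi:[-1,1]\to\mathbb R$ *admissible* if $\psi(w)=\sum_p\psi_pw^p$ with summable coefficients $\psi_p\ge0$ and $\psi_1>0$.

**Lemma 10.** *There is an admissible $\psi$, depending only on the architecture, such that for sparse signals*

$$
\Theta(x,x')=\sum_{h\in\operatorname{supp}x\,\cap\,\operatorname{supp}x'}\psi\big(\langle x(h),x'(h)\rangle\big)+\big(\text{a term depending only on the two supports}\big).
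$$

*Likewise, on inputs of a fixed squared norm $q_0>0$, we have $\Theta^{\rm FC}(x,x')=\psi(\langle x,x'\rangle/q_0)$ for an admissible $\psi$.*

*Proof.* A window contributes to $\Theta$ only if it contains one site $h$ of $x$ and one site $h'$ of $x'$. If $h\neq h'$, the contribution does not depend on the values at these sites, by Lemma 8. The windows with $h=h'$ add up to a function $\psi$ of $w=\langle x(h),x'(h)\rangle$.

In these windows, the two signals have equal variances $q$ at each unit of each layer, independent of $w$. Units with $q=0$ contribute nothing. For $q>0$, Mehler's formula gives $V=\sum_pa_p^2(K/q)^p$ with $\sum_p a_p^2<\infty$ and $a_1=\sqrt q\,\mathbb E\,\sigma'(U)\neq0$. It gives a series with summable non-negative coefficients for $\dot V$ as well. So (1) preserves power series in $w$ with summable non-negative coefficients. The linear coefficient stays positive along the path $s_1,\dots,s_L$ of Lemma 8. The same argument applies to $\Theta^{\rm FC}$. ∎

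**Paired samples.** Suppose that the training signals come in pairs $x_a^\pm$ with labels $\pm1$. Suppose also that $\Theta(x_a^{\pm},gx_b^{\pm})$ depends on the two signs only through their product. Then $T$ preserves vectors of the form $\alpha_a^\pm=\pm\beta_a$, and it acts on $\beta$ by the kernel

$$
\tau^-_{ab}(g)=\Theta(x_a^+,gx_b^+)-\Theta(x_a^+,gx_b^-).\tag{6}
$$

Thus (3) holds with $\tau^-$ in place of $\tau$, with all labels equal to $1$, and with $k_x(g)_b=\Theta(x,gx_b^+)-\Theta(x,gx_b^-)$. If $x_b^+$ and $x_b^-$ have the same support, the last term in Lemma 10 cancels in these differences.

## Appendix B. Proofs: Convergence

This appendix proves Theorems 2 and 5 and Corollary 6. Choose an integer $D\geq1$ such that $\tau$ and $k_x$ are supported in $B_D$. Put $\Gamma=1+\lambda+\sum_h\|\tau(h)\|$. This number bounds the norm of $\hat M$ and the norms of $M_F$ on $\ell^2$ and $\ell^\infty$.

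*Proof of Theorem 2.* Let $q$ be a polynomial of degree $j$. The vector $q(M_F)(1_Fk_x)$ is supported in $B_{(j+1)D}$. By self-adjointness and Cauchy–Schwarz,

$$
\big|\langle k_x,q(M_F)\,y1_F\rangle\big|\le\|k_x\|\,|y|\,|B_{(j+1)D}|^{1/2}\max_{[\gamma,\Gamma]}|q| .\tag{7}
$$

If $(j+1)D\le R$, this vector equals $q(T+\lambda)k_x$. For finitely supported $\beta$, we have $\sum_g((T+\lambda)\beta)(g)=\hat M\sum_g\beta(g)$. Therefore

$$
\langle k_x,q(M_F)\,y1_F\rangle=\hat k_x\cdot q(\hat M)\,y\qquad\text{if }(j+1)D\le R .\tag{8}
$$

(a) Consider the ellipse with foci $\gamma,\Gamma$ and leftmost point $\gamma/2$. Inside it, all $\varphi_t$ with $t\in[0,\infty]$ are holomorphic and bounded by $4/\gamma$. By [26, Thm. 8.1], $\varphi_t=\sum_jb_j(t)q_j$ on $[\gamma,\Gamma]$, where $q_j$ are the Chebyshev polynomials of this interval and $|b_j(t)|\le8\varrho^j/\gamma$. The number $\varrho<1$ does not depend on $t$.

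Insert this expansion into (3). The low-degree terms cancel by (8), and (7) bounds the others. This gives

$$
|\mu_t^F(x)-\mu_t^{\rm GC}(x)|\le C\sum_{j:\,(j+1)D>R}\varrho^j\,|B_{(j+1)D}|^{1/2}.
$$

Subexponential growth implies $|B_{(j+1)D}|^{1/2}\le C\varrho^{-j/2}$, and (4) follows.

(b) Use $\varphi_t(z)=\sum_{j\ge1}t^j(-z)^{j-1}/j!$ instead. The terms with $jD\le R$ cancel by (8). Each other term is at most $C(e\Gamma t/j)^j$, by the $\ell^\infty$ bound on $M_F$. This is at most $C2^{-j}$ when $t\le R/(2e\Gamma D)$. ∎

*Proof of Theorem 5.* Let $\alpha_t=\varphi_t(M_F)y1_F$ and $\hat\alpha_t=\varphi_t(\hat M)y$, so that $|\hat\alpha_t|\le|y|/\gamma$. The difference $\Delta_t=\alpha_t-\hat\alpha_t1_F$ starts at zero and solves

$$
\dot\Delta_t=-M_F\Delta_t+\sum_i\hat\alpha_{t,i}\,b^{(i)},\qquad b^{(i)}(g)=1_F(g)\sum_{h:\,gh\notin F}\tau(h)e_i .
$$

Each $b^{(i)}$ is bounded and supported within distance $D$ of $\partial F$, so $\|b^{(i)}\|^2\le C|\partial F|$. By Duhamel's formula,

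$$
\sup_t|\Delta_t(g)|\le C\sum_i\int_0^\infty\big|(e^{-uM_F}b^{(i)})(g)\big|\,du .
$$

By Minkowski's inequality and $M_F\ge\gamma$, the right side has $\ell^2$ norm at most $C|\partial F|^{1/2}$. The upper bound now follows from

$$
\mu_t^F(gx)-\mu_t^{\rm GC}(x)=\sum_hk_x(h)\cdot\Delta_t(gh)-\sum_{h:\,gh\notin F}k_x(h)\cdot\hat\alpha_t ,
$$

because the last sum is bounded and, for $g\in F$, vanishes unless $g$ is within distance $D$ of $\partial F$.

For the converse, take two signals $x^\pm$ supported at $e$, whose values are two different standard basis vectors, with labels $\pm1$. They are well-posed by Lemma 9. By Lemma 10, $\tau^-=d\,1_{\{e\}}$ with $d=\psi(1)-\psi(0)>0$. Hence $\mu_\infty^F(gx^+)=1_F(g)\,d/(d+\lambda)$, while the GCNN predicts $d/(d+\lambda)$. Take the test signals $sx^+$, where $s$ runs over the generators. ∎

*Proof of Corollary 6.* The functions $\tau$ and $k_x$ are bounded. They have compact support because $\Theta^{\rm FC}$ vanishes on signals with disjoint supports. We have $T\ge0$, and

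$$a\cdot(\hat M-\lambda)a=\lim_{R\to\infty}\frac{\langle a1_{B_R},T\,a1_{B_R}\rangle}{\operatorname{vol}(B_R)}\ge0 .$$

So the training set is well-posed with $\gamma=\lambda$. The group is unimodular, $B_RB_{R'}\subset B_{R+R'}$, and $\operatorname{vol}(B_R)=O(R^d)$. Therefore (7), (8) and the proof of Theorem 2(a) hold with integrals and volumes. ∎

## Appendix C. Proofs: Divergence for exponential growth

This appendix proves Theorem 3 and Remark 4. Since $|S_{i+j}|\le|S_i||S_j|$, Fekete's lemma gives $|S_j|\ge\omega^j$ for all $j$ and $|S_j|^{1/j}\to\omega$. For a large integer $r$, put

$$N=|S_r|=\omega^{r+o(r)},\qquad m=\lceil\log|B_r|\rceil=O(r).$$

### C.1 An operator that spreads over spheres

Let $Z=(z_{ab})_{a,b\in S_r}$ be a real matrix with $z_{ab}=0$ whenever $ab=e$. Define a self-adjoint operator on $\ell^2(G,\mathbb R^{S_r})$ by

$$
(A\beta)_a(g)=\sum_bz_{ab}\,\beta_b(ga)+\sum_bz_{ba}\,\beta_b(gb^{-1}).
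$$

With the unitary $(J\beta)_a(g)=\beta_a(ga)$, we have $A=JZ+Z^\top J^*$. Hence $\|A\|\le2\|Z\|$. Let $P_{k,g}$ be the sum of all entries of the $N\times N$ block $A^k(e,g)$.

**Lemma 11.** *There is an absolute constant $K_0$ such that, for all large $r$, some such $Z$ satisfies $|z_{ab}|\le2$, $\|Z\|\le K_0\sqrt N$ and*

$$
\sum_{g\in S_{kr}}|P_{k,g}|\ge2\Big(\frac{\omega^{2r}}{5N}\Big)^k\qquad\text{for infinitely many }k.\tag{9}
$$

*Proof.* For $ab\ne e$, let $z_{ab}=2\cos\theta_{ab}$ with independent uniform angles. The entries are centered and bounded, so $\|Z\|\le K_0\sqrt N$ with probability at least $3/4$ [27, Thm. 4.4.5].

We claim that every non-zero polynomial $P$ in these variables with integer coefficients satisfies $\mathbb E\log|P|\ge0$. This is a form of the basic bound on Mahler's measure. Write $w\in\mathbb C$ as $\zeta+\zeta^{-1}$ with $|\zeta|\ge1$. Then $|2\cos\theta-w|=|e^{i\theta}-\zeta|\,|e^{i\theta}-\zeta^{-1}|$, and Jensen's formula gives

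$$\mathbb E\log|2\cos\theta-w|=\log|\zeta|\ge0 .$$

Factoring $P$ in one variable shows that $\mathbb E\log|P|\ge\mathbb E\log|\tilde P|$, where $\tilde P$ is the leading coefficient in that variable. Repeating this step ends at a non-zero integer, which proves the claim.

Each $P_{k,g}$ is a polynomial with non-negative integer coefficients. It is non-zero for $g\in S_{kr}$. To see this, cut a geodesic word into $g=a_1\cdots a_k$ with $a_j\in S_r$, so that $a_ja_{j+1}\ne e$. Choose any $a_{k+1}\in S_r$ other than $a_k^{-1}$. Then the monomial $z_{a_1a_2}\cdots z_{a_ka_{k+1}}$ occurs in $P_{k,g}$.

Let $X_k=k^{-1}\log\sum_{g\in S_{kr}}|P_{k,g}|$. The inequality of arithmetic and geometric means gives

$$\mathbb EX_k\ge k^{-1}\log|S_{kr}|\ge r\log\omega .$$

On the other hand, $\sum_g|P_{k,g}|\le N(4N)^k$ always holds. So $X=\limsup_kX_k$ satisfies $X\le\log(4N)$, and $\mathbb EX\ge r\log\omega$ by the reverse Fatou lemma. Markov's inequality for $\log(4N)-X$ shows that $X\ge\log(\omega^{2r}/(4N))$ with probability at least $1/2$. This event implies (9), and it intersects the event $\|Z\|\le K_0\sqrt N$. ∎

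### C.2 Realizing the operator by a training set

Fix $Z$ as in Lemma 11. Let $A_F$ be the compression of $A$ to $F$, let $\mathbf 1$ be the all-ones vector, and define

$$
u_F(s)=\big\langle\mathbf 1\,1_{\{e\}},\,(I-sA_F)^{-1}\mathbf 1\,1_F\big\rangle .
$$

**Lemma 12.** *There is $\eta>0$, independent of $r$, such that the following holds for large $r$ and all $|s|\le s_0:=\eta/\sqrt N$. We have $s_0\|A\|\le e^{-1}$. Moreover, there are a well-posed training set with labels $\pm1$, a signal $x_*$ and $c_*>0$ such that $\mu_\infty^F(x_*)=c_*u_F(s)$ for all finite $F\ni e$.*

*Proof.* Take $\psi$ from Lemma 10 and put

$$
\chi(w)=\psi(w)-\psi(-w),\qquad d=2\psi(1)-\psi(-\tfrac12)-\psi(-1)>0,
$$

$$
\eta=\min\Big\{\frac{\chi'(0)}{2K_0(d+\lambda)},\ \frac1{2eK_0}\Big\}.
$$

This gives $s_0\|A\|\le e^{-1}$. The function $\chi$ is odd and analytic near $0$, with $\chi'(0)>0$. Hence $\chi^{-1}(t)=t/\chi'(0)+O(t^3)$. Define $W=(w_{ab})$ by

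$$\chi(w_{ab})=-(d+\lambda)\,s\,z_{ab}.$$

The linear part of $W$ has norm at most $1/2$. The remainder has entries $O(N^{-3/2})$ and hence norm $O(N^{-1/2})$. So $\|W\|\le1/\sqrt2$ for large $r$.

Use $4N$ channels, with standard basis $u_a,u'_a,p_a^+,p_a^-$ for $a\in S_r$. The vectors

$$v_a=\sum_b\sqrt2\,w_{ab}\,u_b+\sum_b\big[(I-2WW^\top)^{1/2}\big]_{ab}\,u'_b$$

are orthonormal. Let $x_a^\pm$ have label $\pm1$ and the two non-zero values

$$
x_a^\pm(e)=\frac{\pm u_a+p_a^\pm}{\sqrt2},\qquad x_a^\pm(a)=\pm v_a .
$$

These signals are sparse once $S_r\cap\Omega^{-1}\Omega=\emptyset$, which holds for large $r$. The channels $p_a^\pm$ are private, so the training set is well-posed. All inner products depend on the two signs only through their product, so (6) applies.

The signal $x_a^+$ occupies the sites $e,a$, and $gx_b^\pm$ occupies $g,gb$. By Lemma 10, each coincidence of sites contributes to $\tau^-_{ab}(g)$ as follows.

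| Coincidence | Contribution |
|---|---|
| $e=g$ | $\delta_{ab}\,(\psi(1)-\psi(-\tfrac12))$ |
| $a=gb$ | $\delta_{ab}\,(\psi(1)-\psi(-1))$ |
| $a=g$ | $\chi(w_{ab})$ |
| $e=gb$ | $\chi(w_{ba})$ |

Therefore $T+\lambda$ acts on $\beta$ as $(d+\lambda)(I-sA)$.

Let $x_*$ be supported at $e$, with value $N^{-1/2}\sum_ap_a^+$. By Lemma 10,

$$\Theta(x_*,gx_b^+)-\Theta(x_*,gx_b^-)=\big(\psi(1/\sqrt{2N})-\psi(0)\big)\,1_{\{e\}}(g).$$

The claim follows with $c_*=(\psi(1/\sqrt{2N})-\psi(0))/(d+\lambda)$. ∎

### C.3 From Taylor coefficients to predictions

**Lemma 13.** *Let $p$ be a real polynomial of degree at most $mk$ whose $k$-th coefficient is $b\neq0$. Then $|p|\ge|b|\,(e^4m)^{-k}$ on a subset of $[-1,1]$ of measure at least $m^{-2}$.*

*Proof.* Let $\|p\|$ be the maximum of $|p|$ on $[-1,1]$. Bernstein's inequality on ellipses gives $|p(\zeta)|\le\|p\|(\varrho+\sqrt{1+\varrho^2})^{mk}\le\|p\|e^{\varrho mk}$ for $|\zeta|\le\varrho$. Cauchy's estimate with $\varrho=1/m$ yields $|b|\le(em)^k\|p\|$.

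The Remez inequality [28, Thm. 5.1.1] states that, if $|p|\le M$ on a subset of $[-1,1]$ of measure at least $2-\delta$, then

$$\|p\|\le M\cosh\Big(mk\operatorname{arcosh}\frac{2+\delta}{2-\delta}\Big).$$

For $\delta\le1$, the right side is at most $Me^{2\sqrt{2\delta}\,mk}$. With $\delta=m^{-2}$ and $M=e^{-3k}\|p\|$, this conclusion is false. Hence $|p|>e^{-3k}\|p\|$ on a set of measure at least $m^{-2}$. ∎

*Proof of Theorem 3.* Write $u_F(s)=\sum_jc_j(F)s^j$. The coefficient $c_k(F)$ is a sum over paths of $k$ steps that start at $e$ and stay in $F$. Suppose that $B_{kr-1}\subset F\subset B_{kr}$. Each step has length $r$, so only the last step can leave $F$. Therefore

$$c_k(F)=\sum_{g\in F}P_{k,g}.$$

Add to $B_{kr-1}$ either all $g\in S_{kr}$ with $P_{k,g}>0$ or all those with $P_{k,g}<0$. The two resulting values of $c_k$ differ by $\sum_{g\in S_{kr}}|P_{k,g}|$. Let $F_k$ be the choice with the larger $|c_k|$. For each $k\ge2$ satisfying (9), we get

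$$|c_k(F_k)|\ge\big(\omega^{2r}/(5N)\big)^k .$$

For all $j$, we have $|c_j(F_k)|s_0^j\le N|F_k|^{1/2}e^{-j}\le e^{m+mk/2-j}$. So on $[-1,1]$, the function $\xi\mapsto u_{F_k}(s_0\xi)$ differs by at most $1$ from its Taylor polynomial of degree $mk$. By Lemma 13, there is a set $Y_k\subset[-1,1]$ of measure at least $m^{-2}$ on which

$$
|u_{F_k}(s_0\xi)|\ge Q^k-1,\qquad Q=\frac{\eta\,\omega^{2r}}{5e^4m\,N^{3/2}}=\omega^{r/2-o(r)} .
$$

Since $\omega>1$, we can fix $r$ so large that $Q\ge2|B_r|^{1/2-\varepsilon}$.

The measures of these infinitely many sets $Y_k$ are bounded below, so some $\xi$ lies in infinitely many of them. Apply Lemma 12 with $s=s_0\xi$. Since $|F_k|\le|B_r|^k$, we obtain

$$|\mu_\infty^{F_k}(x_*)|\ge c_*\big(2^k|F_k|^{1/2-\varepsilon}-1\big)$$

for infinitely many $k$. This proves the theorem. ∎

### C.4 Fully connected networks

*Proof of Remark 4.* The proof of Theorem 2 is unchanged. For Theorem 3, only Lemma 12 depends on the kernel.

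Use the same training signals, which have squared norm $2$, and multiply $x_*$ by $\sqrt2$. Then $\Theta^{\rm FC}(x,x')=\psi(\langle x,x'\rangle/2)$ with $\psi$ admissible and $\psi_0=0$. Apart from the diagonal case $g=e$, $a=b$, two coincidences of sites occur together only if $ab=e$. In that case $w_{ab}=w_{ba}=0$. So the computation of $\tau^-$ holds with $d=\psi(1)-\psi(-3/4)$ and $\chi(w)=\psi(w/2)-\psi(-w/2)$. The constant becomes $c_*=\psi(1/(2\sqrt N))/(d+\lambda)$.

For $p\ge1$, the kernel $\sum_h\langle x,hx'\rangle^p$ is positive semidefinite. Indeed, it is the inner product of the vectors obtained by summing $x^{\otimes p}$ and $x'^{\otimes p}$ over the orbits of the free action of $G$ on $G^p$. Hence both $T$ and $\hat M$ dominate their $p=1$ terms. These terms are bounded below because of the private channels, so the training set is well-posed. ∎

## Appendix D. Proofs: Lorentz transformations

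This appendix proves Theorem 7 in four steps.

**Step 1: Reduction to an interval.** Let $O(s)=\langle x_\rho,gx_\rho\rangle$, where $s=d(o,go)$. This function is continuous, takes values in $[0,1]$ and vanishes for $s\geq2\rho$. By (6) and Lemma 10, the problem reduces to one sample with label $1$ and the positive semidefinite radial kernel $\tau(s)=\chi(O(s))$, where $\chi(w)=\psi(w)-\psi(-w)$. Since $\chi$ has non-negative coefficients,

$$
\chi'(0)\,O\le\tau\le\chi(1)\,O.\tag{10}
$$

The coefficient function $\alpha=M_{F_R}^{-1}1_{F_R}$ is a radial function on $\mathbb H^3$, by uniqueness.

To a radial function $\alpha$ associate the odd function $v(r)=\alpha(|r|)\sinh r$ on $\mathbb R$. Up to a constant, this is an isometry from radial $L^2$ functions onto odd ones. By the hyperbolic law of cosines, the mean of $\alpha$ over a sphere of radius $s$ centered at distance $r$ from $o$ is

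$$\frac1{2\sinh r\sinh s}\int_{r-s}^{r+s}v(u)\,du .$$

Multiply by $4\pi\tau(s)\sinh^2s$ and integrate over $s$. This shows that the kernel $\tau$ acts on $v$ as ordinary convolution with

$$\kappa(u)=2\pi\int_{|u|}^\infty\tau(s)\sinh s\,ds .$$

The function $\kappa$ is even, non-negative, compactly supported and $C^1$. Put $\hat\kappa(\zeta)=\int\kappa(u)e^{\zeta u}du$. Since the convolution is positive semidefinite on odd functions, $\hat\kappa\ge0$ on the imaginary axis.

Let $Hv=\lambda v+\kappa*v$, and write $\langle f,g\rangle=\int fg$. For continuous odd $f$, let $v_R^f$ be the function supported in $[-R,R]$ that solves $Hv=f$ there. It is odd, and $\|v_R^f\|\le\|f1_{[-R,R]}\|/\lambda$. With $k=-\kappa'$, define the entire function

$$E_R(\zeta)=\big\langle k,v_R^{\sinh(\zeta\cdot)}\big\rangle=\big\langle v_R^k,\sinh(\zeta\,\cdot)\big\rangle .$$

The constant function $1$ corresponds to $\sinh$, and $k(r)=2\pi\tau(|r|)\sinh r$. Hence $\mu_\infty^{F_R}(x_\rho)=E_R(1)$.

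**Step 2: For large $\rho$, the function $S=\lambda+\hat\kappa$ has a zero $\zeta_0$ with $|\operatorname{Re}\zeta_0|<\varepsilon$.** In this step, constants do not depend on $\rho$.

Convolution with the indicator of the ball of radius $\rho$ acts on $v$ as convolution with $a(u)=2\pi(\cosh\rho-\cosh u)_+$. So the transform belonging to the kernel $O$ is $\hat a^2/V$, where $V\asymp e^{2\rho}$ is the volume of the ball. For $0\le\zeta\le1$ and $\rho\ge2$,

$$ce^{(1+\zeta)\rho}\le\hat a(\zeta)\le C\rho\, e^{(1+\zeta)\rho},$$

where the lower bound comes from $u\in[\rho-2,\rho-1]$. By (10),

$$
ce^{2\zeta\rho}\le\hat\kappa(\zeta)\le C\rho^2e^{2\zeta\rho}\qquad(0\le\zeta\le1).\tag{11}
$$

For complex $\zeta$, we have $|\hat\kappa(\zeta)|\le\hat\kappa(|\operatorname{Re}\zeta|)$.

Suppose that $S$ has no zero in the strip $|\operatorname{Re}\zeta|<\varepsilon$. Then it has a holomorphic logarithm there that is real on the imaginary axis. By (11) and $S\ge\lambda$ on that axis, $|\log S|\le C\log\rho$ on the axis and $\operatorname{Re}\log S\le C\rho$ on the strip. The Borel–Carathéodory inequality, on discs centered on the axis, gives $|\log S|\le C\rho$ for $|\operatorname{Re}\zeta|\le\varepsilon/2$. The three-lines theorem then gives

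$$|\log S(\varepsilon/4)|\le C\sqrt{\rho\log\rho}.$$

But (11) gives $\log|S(\varepsilon/4)|\ge\varepsilon\rho/2-C$, a contradiction for large $\rho$. Fix such a $\rho$. Note that $\zeta_0\ne0$, because $S(0)>0$.

**Step 3: Dependence on $R$.** We use the following fact. If orthogonal projections $P_j$ converge strongly to $P$, then $(\lambda+P_j(\kappa*)P_j)^{-1}$ converges strongly to $(\lambda+P(\kappa*)P)^{-1}$. This holds because all these inverses have norm at most $1/\lambda$. In particular, $R\mapsto v_R^f$ is continuous in $L^2$.

Put $b_R(f)=f(R)-(\kappa*v_R^f)(R)$. For $R<R'$, the symmetry of $H$ gives

$$
\langle g,v_{R'}^f-v_R^f\rangle=\langle v^g_{R'},f-Hv_R^f\rangle=\frac1\lambda\int_{R<|r|<R'}(g-\kappa*v^g_{R'})(f-\kappa*v_R^f)\,dr .
$$

The integrand is even and jointly continuous in $r,R,R'$. We obtain Krein's formula

$$
\partial_R\langle g,v_R^f\rangle=\frac2\lambda\,b_R(f)\,b_R(g).\tag{12}
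$$

Let $p_R(\zeta)=b_R(\sinh(\zeta\cdot))$ and $\kappa_R(u)=\frac12(\kappa(R-u)-\kappa(R+u))$. Then

$$p_R(\zeta)=\sinh(\zeta R)-\big\langle\kappa_R,v_R^{\sinh(\zeta\cdot)}\big\rangle ,$$

and by (12),

$$
\partial_Rp_R(\zeta)=\zeta\cosh(\zeta R)-\big\langle\partial_R\kappa_R,v_R^{\sinh(\zeta\cdot)}\big\rangle-\frac2\lambda\,b_R(\kappa_R)\,p_R(\zeta).
$$

Both $\kappa_R$ and $\partial_R\kappa_R$ are bounded in $L^2\cap L^\infty$ uniformly in $R$, so $b_R(\kappa_R)$ is bounded. Hence, for $R\ge1$ and locally uniformly in $\zeta$,

$$
|p_R(\zeta)|+|\partial_Rp_R(\zeta)|\le C\sqrt R\,e^{|\operatorname{Re}\zeta|R}.\tag{13}
$$

Next we show that

$$|p_R(1)|\ge ce^R\qquad\text{for large }R.\tag{14}$$

Translate the interval to $[-2R,0]$. The rescaled right-hand sides $e^{-R}\sinh(r+R)1_{[-2R,0]}$ converge in $L^2$ to $\frac12e^r1_{(-\infty,0]}$. By the fact above, the rescaled solutions converge in $L^2$, so $e^{-R}p_R(1)$ has a limit. This limit is not zero, since (12) gives

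$$
\frac2\lambda\int_0^Rp_s(1)^2\,ds=\big\langle\sinh,v_R^{\sinh}\big\rangle\ge\frac{\|\sinh\cdot1_{[-R,R]}\|^2}{\lambda+\|\kappa\|_1}\ge ce^{2R}.
$$

**Step 4: Conclusion.** Suppose that $|E_R(1)|\le Ce^{(1-\varepsilon)R}$ for all large $R$. Put $q_R(\zeta)=p_R(\zeta)/p_R(1)$. By (12),

$$\partial_RE_R(\zeta)=q_R(\zeta)\,\partial_RE_R(1).$$

By (13) and (14), $|q_R(\zeta)|+|\partial_Rq_R(\zeta)|\le CRe^{(|\operatorname{Re}\zeta|-1)R}$, locally uniformly in $\zeta$. Integrating by parts from a large $R_0$ gives

$$
E_R(\zeta)=E_{R_0}(\zeta)+\Big[q_s(\zeta)E_s(1)\Big]_{s=R_0}^{R}-\int_{R_0}^RE_s(1)\,\partial_sq_s(\zeta)\,ds .
$$

So $E_R$ converges locally uniformly on the strip $|\operatorname{Re}\zeta|<\varepsilon$ to a holomorphic function $E$.

On the other hand, $v_R^k\to H^{-1}k$ in $L^2(\mathbb R)$. Since $v_R^k$ is odd, $E_R(\zeta)=\int v_R^k(r)e^{\zeta r}dr$. Also $\int k(r)e^{\zeta r}dr=\zeta\hat\kappa(\zeta)$. By Plancherel's theorem,

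$$S(\zeta)\,E(\zeta)=\zeta\,\hat\kappa(\zeta)$$

on the imaginary axis, and hence on the whole strip. At $\zeta_0$, the left side is $0$ and the right side is $-\lambda\zeta_0\ne0$. This is a contradiction.

Therefore $\limsup_Re^{-(1-\varepsilon)R}|E_R(1)|=\infty$. Since $\operatorname{vol}(F_R)=\pi(\sinh2R-2R)\le2e^{2R}$, Theorem 7 follows. ∎
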